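# A Short Proof of Strong Convergence for Two Regularized Methods for the Variational Inclusion and Null Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Li, Yao and Jiang proposed two regularized multi-step inertial methods, of Tseng type and of proximal contraction type, for variational inclusion and null point problems in real Hilbert spaces. We prove the strong convergence of both methods by one short argument, under the original monotonicity, Lipschitz and solvability assumptions. The argument uses no regularization path, no preliminary bound on the iterates and no case analysis on the monotonicity of the error. As in the original, the regularization parameters tend to zero and have divergent sum, and the inertial terms are of smaller order than these parameters. The original slow-variation condition and upper bound on the stepsizes are not needed.

**Keywords:** variational inclusion; null point; regularized method; multi-step inertial iteration; strong convergence

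**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $A:H\to2^H$ and $B:H\to H$, the variational inclusion problem is:

$$\text{Find } x\in H \text{ such that } 0\in Ax+Bx. \tag{1}$$

We write $\Phi$ for its solution set. This model covers variational inequalities and composite convex minimization, including many problems of signal recovery [1].

Let $A$ be maximally monotone, with resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$. The forward–backward method [2],

$$x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n),$$

is suited to an inverse strongly monotone $B$. For $B$ merely monotone and Lipschitz continuous, Tseng [3] added a correction step:

$$\begin{cases}y_n=J_{\lambda A}(x_n-\lambda Bx_n),\\ x_{n+1}=y_n-\lambda(By_n-Bx_n).\end{cases}$$

The proximal contraction method of Zhang and Wang [4], which builds on He [5], moves in the same direction with an adaptively chosen length. In general these methods converge only weakly. Hieu et al. [6] obtained strong convergence by adding a vanishing strongly monotone term. Song and Bazighifan [7] used regularization together with inertia for variational inequality and null point problems.

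In 2023, Wang, Li, Yao and Jiang [8] studied the problem:

$$\text{Find } x^{\S}\in\Omega:=\Phi\cap G^{-1}(0) \text{ such that } \langle Fx^{\S},x-x^{\S}\rangle\ge0,\quad\forall x\in\Omega, \tag{2}$$

where $G$ is inverse strongly monotone and $F$ is strongly monotone and Lipschitz continuous. Their Theorems 1 and 2 assert the strong convergence of Algorithms 1 and 2 below. Their proof follows the path of zeros $x_\alpha$ of $A+B+\alpha^\omega G+\alpha F$. Four lemmas establish the existence, boundedness, variation and limit of this path, and each algorithm is then shown to track $x_{\alpha_n}$. The tracking requires

$$\lim_{n\to\infty}\frac{\alpha_{n+1}-\alpha_n}{\alpha_{n+1}\alpha_n^2}=0. \tag{3}$$

Recent work on related regularized schemes concerns residual rates [9], or rates and weak convergence under a summability condition [10].

For viscosity methods, where the regularizing step follows the basic step, it is well known that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ can suffice; see Maingé [11], Saejung and Yotkaew [12], and, for Tseng's method, Gibali and Thong [13]. These are the closest arguments to ours. They first prove that the iterates are bounded, and then use a two-case analysis or a subsequence lemma that packages it.

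In this article we compare the iterates directly with $x^{\S}$. Under the assumptions of Section 3, both algorithms satisfy

$$\|x_{n+1}-x^{\S}\|^2\le\Big(1-\frac{\xi}{2}\sigma_n\Big)\|w_n-x^{\S}\|^2+\sigma_nR_n$$

for large $n$. Here $w_n$ is the inertial point, $\xi$ is the modulus of strong monotonicity of $F$, and $\sigma_n$ is comparable to $\alpha_n$. The main idea is to leave half of the strong monotonicity, together with the residuals, inside $R_n$. On any subsequence where $R_n$ is positive, the iterates are then automatically bounded and the residuals tend to zero. This gives $\limsup R_n\le0$ at once. The path, condition (3), the boundedness step and the case analysis all disappear.

Two ingredients are borrowed. Treating both updates through one relative error bound is due to Solodov and Svaiter [14,15]. Keeping a negative residual, divided by $\alpha_n$, inside the remainder is a device that we recall from work on Halpern-type schemes, such as [16], where it is used after boundedness has been proved.

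Section 2 contains two standard lemmas, with proofs. Section 3 states the algorithms and proves their convergence. Section 4 gives examples concerning the parameters.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence.

**Definition 1.** *An operator $T:H\to2^H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is maximally monotone if, in addition, it has no proper monotone extension. A mapping $T:H\to H$ is called*

*(i) $\xi$-strongly monotone ($\xi>0$) if $\langle Tx-Ty,x-y\rangle\ge\xi\|x-y\|^2$ for all $x,y\in H$;*

*(ii) $\gamma$-inverse strongly monotone ($\gamma>0$) if $\langle Tx-Ty,x-y\rangle\ge\gamma\|Tx-Ty\|^2$ for all $x,y\in H$.*

A mapping satisfying (ii) is $1/\gamma$-Lipschitz continuous. By Minty's theorem [17], if $A$ is maximally monotone and $\lambda>0$, then $J_{\lambda A}$ is a nonexpansive mapping defined on all of $H$.

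**Lemma 1.** *Let $A$ be maximally monotone, $B$ monotone and $L$-Lipschitz continuous, and $G$ $\gamma$-inverse strongly monotone. If $y_n\rightharpoonup z$, $v_n\in(A+B)y_n$, $v_n\to0$ and $Gy_n\to0$, then $0\in(A+B)z$ and $Gz=0$.*

**Proof.** Fix $t\in(0,1/L)$. The contraction $u\mapsto J_{tA}(z-tBu)$ has a fixed point $u$, and $z-u\in t(A+B)u$. Monotonicity of $A+B$ gives $\langle z-u-tv_n,u-y_n\rangle\ge0$. In the limit, $-\|z-u\|^2\ge0$. Hence $u=z$ and $0\in(A+B)z$. Finally, $\gamma\|Gz-Gy_n\|^2\le\langle Gz-Gy_n,z-y_n\rangle\to0$, so $Gz=0$. □

**Lemma 2** (cf. [18])**.** *Suppose that, for large $n$, we have $a_n\ge0$, $b_n\in[0,1]$ and*

$$a_{n+1}\le(1-b_n)a_n+b_n\zeta_n.$$

*If $\sum b_n=\infty$ and $\limsup\zeta_n\le0$, then $a_n\to0$.*

**Proof.** Given $\varepsilon>0$, we have $a_{n+1}-\varepsilon\le(1-b_n)(a_n-\varepsilon)$ for all $n$ from some index $m$ on. Since $\prod_{n\ge m}(1-b_n)=0$, it follows that $\limsup a_n\le\varepsilon$. □

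## 3. Main Results

The assumptions on the operators are those of [8]:

- **(A1)** $A:H\to2^H$ is maximally monotone.
- **(A2)** $B:H\to H$ is monotone and $L$-Lipschitz continuous.
- **(A3)** $F:H\to H$ is $\xi$-strongly monotone and $k$-Lipschitz continuous.
- **(A4)** $G:H\to H$ is $\gamma$-inverse strongly monotone.
- **(A5)** $\Omega\ne\emptyset$.

As in [8], $x^{\S}$ denotes the unique solution of (2). Its existence and uniqueness are classical [17]: $\Omega$ is closed and convex, and $P_\Omega(I-tF)$ is a contraction for $0<t<2\xi/k^2$.

The parameters satisfy:

- **(C1)** $\omega,\mu\in(0,1)$, $\lambda_1>0$, $\tau_n\ge0$ and $\sum\tau_n<\infty$.
- **(C2)** $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C3)** $N$ is a positive integer and, for $i=1,\dots,N$, we have $\theta_i\ge0$, $\epsilon_{i,n}\ge0$ and $\epsilon_{i,n}/\alpha_n\to0$.

---

**Algorithm 1** (regularized multi-step inertial Tseng method [8])

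**Initialization:** Take any $x_0,x_1\in H$. For $n\ge1$, proceed as follows.

**Step 1.** Compute

$$w_n=x_n+\sum_{i=1}^{\min\{n,N\}}\theta_{i,n}(x_{n-i+1}-x_{n-i}),\qquad \theta_{i,n}=\min\Big\{\theta_i,\frac{\epsilon_{i,n}}{\|x_{n-i+1}-x_{n-i}\|}\Big\},$$

with $\theta_{i,n}=\theta_i$ if the denominator vanishes.

**Step 2.** Compute

$$y_n=J_{\lambda_nA}\big(w_n-\lambda_n(B+\alpha_n^\omega G+\alpha_nF)w_n\big),\qquad \lambda_{n+1}=\min\Big\{\lambda_n+\tau_n,\frac{\mu\|w_n-y_n\|}{\|Bw_n-By_n\|}\Big\},$$

with $\lambda_{n+1}=\lambda_n+\tau_n$ if the denominator vanishes.

**Step 3.** Set

$$x_{n+1}=y_n-\lambda_n\big(By_n-Bw_n+\alpha_n^\omega(Gy_n-Gw_n)\big).$$

---

**Algorithm 2** (regularized multi-step inertial proximal contraction method [8])

**Initialization:** Take any $x_0,x_1\in H$, $r\in(0,2)$ and $\beta>0$.

**Steps 1 and 2.** As in Algorithm 1.

**Step 3.** Compute

$$d_n=w_n-y_n,\qquad h_n=d_n-\lambda_n\big(Bw_n-By_n+\alpha_n^\omega(Gw_n-Gy_n)\big). \tag{4}$$

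**Step 4.** Set $x_{n+1}=w_n-r\beta_nh_n$, where $\beta_n=\langle d_n,h_n\rangle/\|h_n\|^2$ if $h_n\ne0$, and $\beta_n=\beta$ otherwise.

---

We use the notation (4) for both algorithms. The update of Algorithm 1 is then $x_{n+1}=w_n-h_n$. The next lemma puts the two updates in a common form.

**Lemma 3.** *Assume (A1)–(A4) and (C1)–(C3). For either algorithm, $\lambda_n$ converges to a positive limit. Moreover, there is $c>0$ such that, for all large $n$, we can write $x_{n+1}=w_n-\rho_nh_n$ with*

$$c\le\rho_n\le1/c,\qquad\|h_n\|\le2\|d_n\|,\qquad2\langle d_n,h_n\rangle-\rho_n\|h_n\|^2\ge c\|d_n\|^2. \tag{5}$$

**Proof.** We have $\min\{\lambda_n,\mu/L\}\le\lambda_{n+1}\le\lambda_n+\tau_n$. Thus $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and $\lambda_n+\sum_{j\ge n}\tau_j$ is nonincreasing. So $\lambda_n$ has a positive limit.

Fix $q\in(\mu,1)$. Since $\lambda_{n+1}\|Bw_n-By_n\|\le\mu\|d_n\|$ and $\alpha_n\to0$, for large $n$ we have

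$$\|h_n-d_n\|\le\Big(\frac{\mu\lambda_n}{\lambda_{n+1}}+\frac{\lambda_n\alpha_n^\omega}{\gamma}\Big)\|d_n\|\le q\|d_n\|.$$

Hence $(1-q)\|d_n\|\le\|h_n\|\le2\|d_n\|$ and, on squaring,

$$2\langle d_n,h_n\rangle-\|h_n\|^2\ge(1-q^2)\|d_n\|^2. \tag{6}$$

For Algorithm 1, and for Algorithm 2 when $h_n=0$, take $\rho_n=1$ and use (6). Otherwise take $\rho_n=r\beta_n$. Then (6) and the Cauchy–Schwarz inequality give $1/2\le\beta_n\le1/(1-q)$, and

$$2\langle d_n,h_n\rangle-\rho_n\|h_n\|^2=(2-r)\langle d_n,h_n\rangle\ge\Big(1-\frac r2\Big)(1-q^2)\|d_n\|^2.$$

So (5) holds for any sufficiently small $c>0$. □

**Theorem 1.** *Assume (A1)–(A5) and (C1)–(C3). Then every sequence $\{x_n\}$ generated by Algorithm 1 or Algorithm 2 converges strongly to $x^{\S}$.*

**Proof.** Write $p=x^{\S}$, and let $n$ be large enough for Lemma 3 to apply. Put $\sigma_n=\rho_n\lambda_n\alpha_n$. The ratio $\sigma_n/\alpha_n$ lies between two positive constants.

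*Step 1: the basic inequality.* The definitions of $y_n$ and $h_n$ give

$$v_n:=\frac{h_n}{\lambda_n}-\alpha_n^\omega Gy_n-\alpha_nFw_n\in(A+B)y_n. \tag{7}$$

Since $0\in(A+B)p$ and $Gp=0$, we have $\langle v_n,y_n-p\rangle\ge0$ and $\langle Gy_n,y_n-p\rangle\ge\gamma\|Gy_n\|^2$. Using these two facts and (5), we obtain

$$\begin{aligned}\|x_{n+1}-p\|^2&=\|w_n-p\|^2-\rho_n\big(2\langle d_n,h_n\rangle-\rho_n\|h_n\|^2\big)-2\rho_n\langle h_n,y_n-p\rangle\\&\le\|w_n-p\|^2-\sigma_n\Big(\frac{c\|d_n\|^2}{\lambda_n\alpha_n}+\frac{2\gamma\|Gy_n\|^2}{\alpha_n^{1-\omega}}+2\langle Fw_n,y_n-p\rangle\Big).\end{aligned} \tag{8}$$

In $\langle Fw_n-Fp,y_n-p\rangle$, either replace $y_n$ by $w_n$ or replace $Fw_n$ by $Fy_n$. By (A3), for both $s=\|w_n-p\|$ and $s=\|y_n-p\|$ this gives

$$\langle Fw_n-Fp,y_n-p\rangle\ge\xi s^2-ks\|d_n\|\ge\frac\xi2s^2-\frac{k^2}{2\xi}\|d_n\|^2.$$

Adding the two inequalities and substituting in (8), we get

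$$\|x_{n+1}-p\|^2\le\Big(1-\frac\xi2\sigma_n\Big)\|w_n-p\|^2+\sigma_nR_n, \tag{9}$$

where

$$R_n=2\langle Fp,p-y_n\rangle-\frac\xi2\|y_n-p\|^2-M_n\big(\|d_n\|^2+\|Gy_n\|^2\big),$$

$$M_n=\min\Big\{\frac{c}{\lambda_n\alpha_n}-\frac{k^2}{\xi},\ \frac{2\gamma}{\alpha_n^{1-\omega}}\Big\}\to\infty.$$

*Step 2: $\limsup R_n\le0$.* Suppose that $R_n\ge\varepsilon>0$ along a subsequence, on which we may assume $M_n>0$. Along this subsequence,

$$\frac\xi2\|y_n-p\|^2+M_n\big(\|d_n\|^2+\|Gy_n\|^2\big)\le2\|Fp\|\,\|y_n-p\|.$$

Hence $\|y_n-p\|\le4\|Fp\|/\xi$. The right-hand side is therefore bounded, and $M_n\to\infty$ forces $d_n\to0$ and $Gy_n\to0$. Then $Fw_n=F(y_n+d_n)$ is bounded and $h_n\to0$, so $v_n\to0$ by (7).

Pass to a further subsequence with $y_n\rightharpoonup z$. Lemma 1 gives $z\in\Omega$, so (2) yields the contradiction

$$\varepsilon\le R_n\le2\langle Fp,p-y_n\rangle\to2\langle Fp,p-z\rangle\le0.$$

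*Step 3: conclusion.* Put $a_n=\|x_n-p\|^2$, $b_n=\xi\sigma_n/4$ and $e_n=\|w_n-x_n\|$. By (C2), $b_n\to0$ and $\sum b_n=\infty$. By (C3), $e_n\le\sum_{i=1}^N\epsilon_{i,n}=o(b_n)$. Also,

$$\|w_n-p\|^2\le(\sqrt{a_n}+e_n)^2\le(1+e_n)(a_n+e_n).$$

For large $n$ we have $0\le(1-2b_n)(1+e_n)\le1-b_n$, so (9) gives

$$a_{n+1}\le(1-b_n)a_n+b_n\Big(\frac{e_n}{b_n}+\frac4\xi R_n\Big).$$

By Step 2 and Lemma 2, $a_n\to0$. □

**Remark 1.** *Theorem 1 contains Theorems 1 and 2 of [8]. Those theorems assume in addition condition (3), $\lambda_1<(1-\mu)\gamma$ and $\mu+(\lambda_1+\sum\tau_n)/\gamma<1$. The conditions in [8] allow $\alpha_n=0$ formally, but they divide by $\alpha_n$, and our proof uses $\alpha_n>0$ only for large $n$.*

**Remark 2.** *The inertial rule is used only through $\|w_n-x_n\|=o(\alpha_n)$, so Theorem 1 holds for any choice of $w_n$ with this property. Because the stepsize bounds are dropped, $\gamma$ need not be known to run the algorithms, just as $L$, $k$ and $\xi$ need not be known.*

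## 4. Examples

The first example shows what is gained by removing (3). The other two show that $\sum\alpha_n=\infty$ and $\omega<1$ cannot be omitted from Theorem 1.

**Example 1.** For $\alpha_n=n^{-s}$ with $s>0$, the quotient in (3) is asymptotic to $-sn^{2s-1}$. Thus (3) holds only for $s<1/2$, whereas (C2) holds for all $0<s\le1$. Condition (C2) also admits oscillating choices such as $\alpha_n=(2+(-1)^n)/n$.

**Example 2.** Let $H=\mathbb R$, $A=B=G=0$ and $F=I$, so that $x^{\S}=0$. Take $\theta_i=0$, $\tau_n=0$, $\lambda_1=1/2$, $r=1$ and $x_1=1$. Both algorithms reduce to $x_{n+1}=(1-\alpha_n/2)x_n$. For the summable choice $\alpha_n=n^{-2}$, the limit is positive.

**Example 3.** Let $H=\mathbb R$, $A=B=0$, $Gx=x$ and $Fx=x-1$, so that $x^{\S}=0$. Take $\omega=1$ and $x_0=x_1=1/2$. Since $(G+F)(1/2)=0$, both algorithms give $x_n=1/2$ for all $n$.

## 5. Conclusions

Under (A1)–(A5) and (C1)–(C3), the strong convergence of both algorithms of [8] follows from the single inequality (9). Its remainder supplies its own compactness, so neither the regularization path nor a prior bound on the iterates is needed. The proof gives no rate of convergence, because Step 2 relies on weak compactness. Estimating $R_n$ under an error bound for $\Omega$ would be a natural next step.
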